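# Chromatic Correlation Clustering, Vertex by Vertex

Claude

*Autonomous unpublished manuscript*

## Abstract

Chromatic Correlation Clustering (CCC) asks for a partition of an edge-colored graph into colored clusters with few disagreements. Xiu et al. [13] gave two unrelated algorithms for it: a pivot rounding of a Linear Programming (LP) relaxation, and a voting heuristic with no guarantee. We ask what voting achieves when the votes are read from the LP solution. We show that it protects each vertex individually. A deterministic polynomial-time voting rule rounds any feasible solution so that every vertex is in at most $13/4$ times its own fractional number of disagreements. The best previous factor was 5, for a single color [10], and no factor below 3 is possible. At a different scale, the same rule attains the optimal factor 3 on the edges of a vertex's own color, with a factor 9 on its other edges.

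## 1 Introduction

In Correlation Clustering (CC), each pair of objects is marked similar or dissimilar, and one seeks a partition that contradicts few marks. Bonchi et al. [2] introduced CCC, in which similarities have colors and each cluster must choose one color. The usual objective is the total number of disagreements. A small total can hide a few vertices that are placed very badly.

The algorithm LP-Clustering of Xiu et al. [13] has two phases. The first gives each vertex its majority color in the LP solution. It charges each lost edge to that same edge, so no vertex pays for another. The second lets a random pivot choose each cluster, and it loses this property. For example, take a one-colored clique on $n$ vertices with all LP distances $1/n$. Every vertex has fractional cost below 1. Yet with probability at least $1/2$ the clique is split, and then some vertex is in at least $n/2$ disagreements.

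The other algorithm of [13], GreedyVote, ignores the LP. It lets all members of a cluster vote on newcomers. This suggests a question:

*If the members vote with their LP distances, can every vertex be charged to its own LP cost alone, and at what factor?*

**Related work.** For the total cost, the approximation ratio for CCC went from 4 [1] to 3 [11] and 2.5 [13], and then to 2.15 and $18/11+\varepsilon$ [12]. We know of no bound for individual vertices when there are several colors.

For one color, Puleo and Milenkovic [14] introduced objectives that depend on the disagreements at each vertex, and obtained the factor 48. Charikar et al. [5] lowered it to 7, and Kalhan et al. [10] to 5. The rounding of [10] works vertex by vertex. To our knowledge it is still the best such rounding, and it gives the best published ratio for $\ell_p$-norms with $1<p<\infty$. It is also the last step of the all-norms algorithms in [3, 8]. For the unweighted maximum with one color, the ratios 4 [9] and $3+\varepsilon$ [4] are known. Those two algorithms rely on a single error bound common to all vertices.

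**Our contributions.** We give a voting rule, LP-Vote, with vertex-wise factor $13/4$ for any number of colors. This improves the factor 5 already for CC. We show that the factor on own-color edges cannot be below 3, however large a factor is allowed on the other edges, and that LP-Vote can attain 3 there. As a consequence, CCC can be approximated within $13/4$ under individual error budgets, and within $13/4+\varepsilon$ in every $\ell_p$-norm.

We take the coloring phase and the seed-and-vote scheme from [13]. The round-by-round accounting and the quantity we call *need* come from [10], where each cluster is a ball. Improving a density score by adding and removing vertices is familiar from the search for quasi-cliques [15]. The new ingredients are the score (4), which also serves as the voting quota, and the analysis of its local optima. Our lower bound uses the distances $1/3$, $2/3$, $1$ of the bipartite gap instance of Chawla et al. [6].

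## 2 Preliminaries

An instance is a complete graph $(V,E)$ on $n$ vertices with a coloring $\phi\colon E\to L\cup\{\gamma\}$, where $\gamma\notin L$ marks dissimilar pairs. A clustering partitions $V$ and gives each cluster a color in $L$. An edge of color $\gamma$ agrees with the clustering if its ends are separated. An edge of color $c\in L$ agrees if its ends share a cluster of color $c$. Put $d(uv)=0$ if $uv$ agrees and $d(uv)=1$ otherwise.

The relaxation **[CCC-LP]** [1, 13] has variables $x_u^c\in[0,1]$ and $x_{uv}^c=x_{vu}^c\in[0,1]$. For distinct $u,v,w$ and $c\in L$, it requires

$$x_{uv}^c\ge x_u^c,\qquad x_{uv}^c+x_{vw}^c\ge x_{uw}^c,\qquad \sum_{c\in L}x_u^c=|L|-1. \tag{1}$$

The cost of an edge is $lp(uv)=x_{uv}^{\phi(uv)}$ if $\phi(uv)\in L$, and $lp(uv)=\sum_c(1-x_{uv}^c)$ otherwise. Every clustering gives a feasible solution with $lp(uv)=d(uv)$. For $|L|=1$ this is the standard LP for CC [7]. We write

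$$d(u)=\sum_{v\ne u}d(uv),\qquad lp(u)=\sum_{v\ne u}lp(uv).$$

By (1), $x_u^c+x_u^{c'}\ge1$ whenever $c\ne c'$. Hence the classes $S_c=\{u: x_u^c<1/2\}$ are disjoint. We call $c$ the *own color* of the vertices in $S_c$. A vertex in no class is an *outlier* and has no own color. Let $lp^+(u)$ be the part of $lp(u)$ on edges of $u$'s own color, and let $lp^-(u)=lp(u)-lp^+(u)$. Finally, $t_+=\max\{t,0\}$.

## 3 A Voting-based Rounding Algorithm

The algorithm has a scale parameter $\alpha$. Inside a class $S_c$ it uses the pseudometric $\rho_{uv}=\alpha x_{uv}^c\in[0,\alpha]$, with $\rho_{uu}=0$. For $C\subseteq S_c$ and $u\in S_c$, define

$$\omega(t)=\max\{1+t,\,2t\},\qquad \Omega(C)=\Big(\sum_{v\in C}\sum_{w\in C}\omega(\rho_{vw})\Big)^{1/2}, \tag{2}$$

$$\mathrm{votes}(u,C)=\sum_{v\in C}\Big(2-\tfrac12\,\omega(\rho_{uv})\Big), \tag{3}$$

$$\mathrm{score}(C)=2|C|-\Omega(C). \tag{4}$$

The sums include the terms $v=w$ and $v=u$. Since $\omega\ge1$, we have $\Omega(C)\ge|C|$.

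> **Algorithm 1: LP-Vote**
>
> **Input:** a feasible solution $x$ of [CCC-LP] and a scale $\alpha$.
>
> **Phase 1 (Coloring).** Compute the classes $S_c$. Make each outlier a singleton of any color.
>
> **Phase 2 (Voting).** For each $c\in L$, set $W\leftarrow S_c$ and repeat the following round until $W=\emptyset$.
>
> 1. Let $C$ be a ball $B(u)=\{v\in W:\rho_{uv}<1\}$, $u\in W$, of largest score.
> 2. While one of these moves applies, perform it.
>    - *Admit* some $u\in W\setminus C$ with $\mathrm{votes}(u,C)>\mathrm{score}(C)$.
>    - *Expel* some $u\in C$ with $\mathrm{votes}(u,C)<\mathrm{score}(C)$.
>    - *Secede:* for some $u\in W$ and $\theta\ge0$, replace $C$ by $\{v\in C:\rho_{uv}\le\theta\}$ or by $\{v\in C:\rho_{uv}>\theta\}$, if this raises the score.
> 3. Output $C$ with color $c$, and remove it from $W$.

GreedyVote uses a quota that is a fixed fraction of the cluster size. Here the quota adapts to the cluster. A set of coincident points admits only vertices at distance below 1, while a spread-out set is more tolerant. Secession prevents two weakly related groups from staying together.

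**Theorem 3.1.** *LP-Vote is deterministic and runs in polynomial time. For every feasible $x$ and every vertex $u$:*

*(a) with $\alpha=13/4$, its output satisfies $d(u)\le\frac{13}{4}\,lp(u)$;*

*(b) with $\alpha=3$, its output satisfies $d(u)\le 3\,lp^+(u)+9\,lp^-(u)$.*

## 4 Performance Analysis

### 4.1 Overview

Let $(\alpha,\beta)$ be $(13/4,13/4)$ or $(3,9)$, and fix $u$. The *surplus* of an edge $uv$ is $\alpha\,lp(uv)-d(uv)$ if the edge has $u$'s own color, and $\beta\,lp(uv)-d(uv)$ otherwise. We must show that the surpluses at $u$ have a nonnegative sum.

Suppose first that $u$ and $v$ are not in a common class, so they are separated. If $\phi(uv)=\gamma$, the edge agrees. If $\phi(uv)=c$, one end lies outside $S_c$, so $lp(uv)\ge1/2$. In both cases the surplus is nonnegative.

Now let $u,v\in S_c$, and put $\pi(t)=\beta(1-t/\alpha)$, which is nonnegative on $[0,\alpha]$. By (1), the surplus is at least the following.

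| $\phi(uv)$ | same cluster | separated |
|---|---|---|
| $c$ | $\rho_{uv}$ | $\rho_{uv}-1$ |
| $\gamma$ | $\pi(\rho_{uv})-1$ | $\pi(\rho_{uv})$ |
| $c'\in L\setminus\{c\}$ | $\beta(1-x_u^c)-1$ | $\beta(1-x_u^c)-1$ |

The last row uses $x_{uv}^{c'}\ge x_u^{c'}\ge1-x_u^c$. Its entry is positive, and it is at least $\pi(\rho_{uw})-1$ for every $w\in S_c\setminus\{u\}$. Define

$$h_{\rm in}(t)=\min\{1,\pi(t)-1\},\qquad h_{\rm out}(t)=\min\{t-1,\pi(t)\},\qquad \mathrm{need}(u)=\sum_{v\in W}(1-\rho_{uv})_+ .$$

We count each edge inside $S_c$ in the first round that clusters one of its ends. Consider a round that starts with $u\in W$ and outputs $C$.

If $u\in C$, the round decides all edges from $u$ to $W$. An edge to $v\in C$ has surplus at least $h_{\rm in}(\rho_{uv})-(1-\rho_{uv})_+$, and this expression is 0 for $v=u$. An edge to $v\notin C$ has surplus at least $-(1-\rho_{uv})_+$. So the round contributes at least $\sum_{v\in C}h_{\rm in}(\rho_{uv})-\mathrm{need}(u)$.

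If $u\notin C$, the round decides the edges from $u$ to $C$. If none of them has $\rho_{uv}<1$, all their surpluses are nonnegative. Otherwise the last row of the table is at least $\pi(1)-1$, which is $5/4$ in case (a) and $5$ in case (b). The maximum of $h_{\rm out}$ is $9/8$ and $3/2$, respectively. So the round contributes at least $\sum_{v\in C}h_{\rm out}(\rho_{uv})$.

This proves the following reduction.

**Lemma 4.1.** *The bound $d(u)\le\alpha\,lp^+(u)+\beta\,lp^-(u)$ holds at every vertex, provided that every round satisfies*

$$\sum_{v\in C}h_{\rm in}(\rho_{uv})\ge\mathrm{need}(u)\quad\text{for all }u\in C, \tag{IN}$$

$$\sum_{v\in C}h_{\rm out}(\rho_{uv})\ge0\quad\text{for all }u\in W\setminus C. \tag{OUT}$$

### 4.2 More Detailed Analysis

**Lemma 4.2.** *A round ends after $O(n^2)$ moves. Its output satisfies $\mathrm{score}(C)\ge\mathrm{need}(u)\ge1$ for all $u\in W$.*

*Proof.* For $r,r'\in[0,1]$ we have $\omega(r+r')\le(1+r)(1+r')$, because $rr'\ge0$ and $(1-r)(1-r')\ge0$. The triangle inequality therefore gives $\Omega(B(u))\le\sum_{v\in B(u)}(1+\rho_{uv})$. Hence $\mathrm{score}(B(u))\ge\mathrm{need}(u)\ge1$.

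Every move raises the score. To see this, write $\Omega=\Omega(C)$ and $T=\sum_{v\in C}\omega(\rho_{uv})$.

- An admitted vertex has $T<2\Omega$, so $\Omega(C\cup\{u\})^2=\Omega^2+2T+1<(\Omega+2)^2-3$.
- An expelled vertex has $T>2\Omega$. This forces $|C|\ge2$, so $\Omega\ge2$. Also $\Omega(C\setminus\{u\})^2=\Omega^2-2T+1<(\Omega-2)^2-3$.

Thus the score stays in $[1,n]$, and so $\Omega<2n$. Each admission or expulsion then raises the score by at least $3/(4n+4)$, so there are $O(n^2)$ of them. A secession shrinks $C$, so the number of secessions is at most $n$ plus the number of admissions. ∎

There are $O(n^2)$ candidate moves at each step, and each can be tested exactly by squaring. So the algorithm runs in polynomial time.

**Notation for splits.** Fix a round and its output $C$. Define $y\in[0,1)$ by $\Omega(C)=(1+y)|C|$. Then $\mathrm{score}(C)=(1-y)|C|$.

A vertex $u\in W$ and a threshold $\theta\ge 0$ split $C$ into a near part $C_1=\{v\in C:\rho_{uv}\le\theta\}$ and a far part $C_2=C\setminus C_1$. Put

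$$\mu=\frac{|C_1|}{|C|},\qquad \nu=1-\mu,\qquad \Omega_i=\frac{\Omega(C_i)}{|C|}.$$

Let $1-a$ be the mean distance from $u$ to $C_1$, and let $1-a+g$ be the mean distance from $u$ to $C_2$. The number $a$ may have either sign, and the gap $g$ is positive.

**Lemma 4.3.** *If both parts are nonempty, then*

$$\Omega_1\ge\max\{\mu,\,1+y-2\nu\},\qquad \Omega_2\ge\max\{\nu,\,1+y-2\mu\}, \tag{5}$$

$$(1+y)^2\ge\Omega_1^2+\Omega_2^2+2\mu\nu\,\omega(g). \tag{6}$$

*Moreover $g\le2$, and if $\nu\le1/2$ then*

$$\mu g\le1+y-\tfrac54\nu. \tag{7}$$

*Proof.* We have $\Omega(C_i)\ge|C_i|$, and $\mathrm{score}(C_i)\le\mathrm{score}(C)$ because neither part can secede. This is (5).

For $v\in C_1$ and $w\in C_2$ we have $\rho_{vw}\ge\rho_{uw}-\rho_{uv}$. Since $\omega$ is increasing and convex, Jensen's inequality gives (6).

Put $\ell=1-y\in(0,1]$, and suppose $\mu\ge1/2$; the other case is symmetric. By (5), $\Omega_1^2\ge(2\mu-\ell)^2$. Also $\Omega_2^2\ge4\nu(\nu-\ell)$, which is trivial if $\nu\le\ell$ and follows from $\Omega_2\ge2\nu-\ell$ otherwise. Adding, $\Omega_1^2+\Omega_2^2\ge(1+y)^2-8\mu\nu$. By (6), $\omega(g)\le4$, so $g\le2$.

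For (7), substitute $\Omega_1\ge1+y-2\nu\ge0$, $\Omega_2\ge\nu$ and $\omega(g)\ge2g$ into (6). ∎

The next lemma concerns the members of $C$.

**Lemma 4.4.** *If $u\in C$ and $C_2\ne\emptyset$, then*

$$y\ge\nu g-\tfrac12(1+\nu)a, \tag{8}$$

$$\mu+\nu\Big(\tfrac94-(1-a+g)\Big)\ge1-y. \tag{9}$$

*Proof.* Since $u$ is not expelled, the mean of $\omega(\rho_{uv})$ over $v\in C$ is at most $2(1+y)$. Using $\omega(t)\ge1+t$ on $C_1$ and $\omega(t)\ge2t$ on $C_2$ gives (8).

Inequality (9) says that $y+\nu(\frac14+a-g)\ge0$. Multiply by $4(1+\nu)$ and bound $a$ from below by (8). It then suffices to prove

$$4\mu\nu g\le4\mu y+\nu+\nu^2. \tag{10}$$

*Case 1: $y\le1/2$, and either $y\ge\nu/2$ or $\nu\ge1/3$.* By (5) and (6), $4\mu\nu g\le(1+y)^2-\mu^2-\nu^2$. This bound minus the right side of (10) is the convex function

$$q(y)=y^2-(2-4\nu)y+\nu-3\nu^2.$$

We have $q(1/2)=-3(\nu-\frac12)^2$, $q(\nu/2)=-\frac34\nu^2$ and $q(0)=\nu(1-3\nu)$. Hence $q(y)\le0$.

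*Case 2: $y<\nu/2$ and $\nu<1/3$.* Using $\omega(g)\ge1+g$ in (6) gives $(1+y)^2\ge1+2\mu\nu g$. Therefore

$$4\mu\nu g\le4\mu y+4\nu y+2y^2\le4\mu y+\tfrac52\nu^2\le4\mu y+\nu.$$

*Case 3: $y>1/2$ and $\nu\notin(1/3,2/3)$.* Since $g\le2$, the right side of (10) minus the left side is at least

$$2\mu+\nu+\nu^2-8\mu\nu=(3\nu-1)(3\nu-2)\ge0.$$

*Case 4: $y>1/2$ and $\nu\in(1/3,2/3)$.* Put $s=2\nu-1$, so $|s|<1/3$. By (5), $\Omega_1\ge y-s>0$ and $\Omega_2\ge y+s>0$. By (6), $4\mu\nu g\le1+2y-y^2-2s^2$. The right side of (10) minus this bound equals

$$(y-s)^2-(\tfrac12-s)^2+\tfrac94s^2\ge0.\qquad∎$$

We now turn to the vertices left outside.

**Lemma 4.5.** *Let $u\in W\setminus C$ and $1\le\theta\le3$. Suppose $C_1\ne\emptyset$ and $a>0$. Then $C_2\ne\emptyset$, and*

$$y\le\tfrac13\mu+\nu g, \tag{11}$$

$$(1-2\nu)a\le\nu\big(\tfrac94-g\big). \tag{12}$$

*Proof.* Let $b=|C|^{-1}\sum_{v\in C_1}(\rho_{uv}-1)_+$. The distances from $u$ to $C_1$ lie in $[0,3]$ and have mean below 1. On $[0,3]$ we have $(t-1)_+\le2t/3$, so $b\le2\mu/3$.

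Next, $\omega(\rho_{vw})\ge1+|\rho_{uv}-\rho_{uw}|$. Jensen's inequality in $w$ gives

$$\Omega_1^2\ge\mu^2+\frac{2}{|C|^2}\sum_{v,w\in C_1}(\rho_{uv}-\rho_{uw})_+\ge\mu^2+2\mu b\ge(\mu+b/2)^2. \tag{13}$$

Since $u$ is not admitted, the mean of $\omega(\rho_{uv})$ over $v\in C$ is at least $2(1+y)$. As $\omega(t)=1+t+(t-1)_+$, this reads

$$y\le\tfrac12b+\nu g-\tfrac12(1+\nu)a, \tag{14}$$

where $\nu g=0$ if $C_2=\emptyset$. In that case (13) gives $y\ge b/2$, which contradicts (14). So $C_2\ne\emptyset$, and (11) follows from (14).

Suppose that (12) fails. Since $g\le2$ and $a>0$, we have $\nu<1/2$. Put $\xi=g-(1+\nu)a/(2\nu)$, so that $\xi<2$ and (14) becomes $y\le b/2+\nu\xi$. In terms of $\xi$, the failure of (12) is

$$12\mu g>8(1-2\nu)\xi+9(1+\nu). \tag{15}$$

By (13) and (14), $\Omega_1\ge1+y-\nu(1+\xi)$. Together with (5), this gives

$$\Omega_1\ge1+y-\nu\delta>0,\qquad\text{where }\delta=\min\{2,\,1+\xi\}.$$

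Also $\delta\ge0$, since $\Omega_1\le1+y$. Substituting this bound, $\Omega_2\ge\nu$ and $\omega(g)\ge 2g$ into (6) yields $4\mu g+\nu\le\delta(2+2y-\nu\delta)$. Multiply by 3, and use (15) and $y\le\mu/3+\nu\xi$:

$$9+12\nu+8(1-2\nu)\xi<\delta\,(8-2\nu+6\nu\xi-3\nu\delta). \tag{16}$$

If $\xi\le1$, then $\delta=1+\xi$ and the right side is at most $(1+\xi)(8-2\nu)$. So (16) implies $1+14\nu(1-\xi)<0$, which is false.

If $\xi>1$, then $\delta=2$ and (16) becomes $8\xi-7<28\nu(\xi-1)$. Using $g\le2$ in (15) gives $\nu(33-16\xi)<15-8\xi$. Since $33-16\xi>0$, these combine to

$$(8\xi-7)(33-16\xi)<28(\xi-1)(15-8\xi).$$

That is, $96\xi^2-268\xi+189<0$. This quadratic has discriminant $-752$, a contradiction. ∎

### 4.3 Proof of Theorem 3.1

By Lemmas 4.1 and 4.2, it is enough to check two averages over $v\in C$. For a member $u$, the mean of $h_{\rm in}(\rho_{uv})$ must be at least $1-y$. For a non-member, the mean of $h_{\rm out}(\rho_{uv})$ must be nonnegative.

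In each case we take $\theta$ to be the breakpoint of the function. For a member, the mean is 1 if $C_2=\emptyset$, so we may assume that Lemma 4.4 applies. For a non-member, the terms from $C_2$ are nonnegative, and those from $C_1$ contribute $-\mu a$. So we may assume that $C_1\neq\emptyset$ and $a>0$, and Lemma 4.5 applies.

**Part (a).** Here $h_{\rm in}(t)=\min\{1,\frac94-t\}$, with $\theta=5/4$. The required bound is exactly (9). Also $h_{\rm out}(t)=\min\{t-1,\frac{13}4-t\}$, with $\theta=17/8$. Its mean is $\nu(\frac94-g)-(1-2\nu)a$, which is nonnegative by (12).

**Part (b), members.** Here $h_{\rm in}(t)=\min\{1,8-3t\}$, with $\theta=7/3$. Write the mean distance to $C_2$ as $3-\eta$, so that $\eta\ge0$ and $g=2+a-\eta$. The mean of $h_{\rm in}$ is $1-2\nu+3\nu\eta$, so we need $y\ge2\nu-3\nu\eta$.

If $\eta\ge1/8$, this follows from (9), which reads $y\ge\frac74\nu-\nu\eta$. So let $\eta<1/8$. By (8), $y\ge2\nu-\nu\eta-\mu a/2$, which suffices when $\mu a\le4\nu\eta$. Since $g\le2$ gives $a\le\eta$, this covers both $a\le0$ and $\nu\ge1/5$. In the remaining case $g>15/8$ and $\mu>4/5$, and (7) gives $y>1/2>2\nu$.

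**Part (b), non-members.** Here $h_{\rm out}(t)=\min\{t-1,9-3t\}$, with $\theta=5/2$. Its mean is $3\nu(2-g)-(1-4\nu)a$. Suppose this is negative. Then $\nu<1/4$, and (12) gives $3(2-g)<\frac94-g$, that is, $g>15/8$. By (7) and (11),

$$\tfrac{15}{8}(1-2\nu)<(1-2\nu)g\le\tfrac43-\tfrac{19}{12}\nu.$$

This forces $\nu>1/4$, a contradiction. ∎

## 5 A Lower Bound

The coefficient 3 in Theorem 3.1(b) is optimal, even with one color and unlimited running time.

**Theorem 5.1.** *For every $\alpha<3$ there is a one-color instance with a feasible solution such that $lp^-(u)=0$ for all $u$, and every clustering has a vertex with $d(u)>\alpha\,lp(u)$.*

*Proof.* Let $m=k^2$. The vertices are the elements of $\{1,\dots,m\}$ and its $k$-subsets. An element $i$ and a set $A$ are at LP distance $1/3$ if $i\in A$, and at distance 1 otherwise. Two elements, or two sets, are at distance $2/3$. The triangle inequalities hold. Give color $\gamma$ to the pairs at distance 1, give the single color $c$ to all other pairs, and set $x_u^c=0$. Then $lp^-$ vanishes.

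Each element lies in $D=\binom{m-1}{k-1}$ sets. Hence $lp(i)=\frac13D+\frac23(m-1)=(\frac13+o(1))D$ as $k\to\infty$. Two elements lie in $D/(k+1)$ common sets, and there are $mD/k$ sets in total.

Fix a clustering. If two elements $i,j$ share a cluster, every set containing exactly one of them causes a disagreement at $i$ or at $j$. So $d(i)+d(j)\ge2D(1-\frac1{k+1})$. If no two elements share a cluster, the cluster of some element $i$ contains at most $D/k$ sets, and $d(i)\ge D(1-\frac1k)$. In both cases some element has $d(i)\ge(3-o(1))\,lp(i)$. ∎

## 6 Applications

**Corollary 6.1.** *For any number of colors, the following hold.*

*(i) Given budgets $(B_u)_{u\in V}$, one can in polynomial time either find a clustering with $d(u)\le\frac{13}4B_u$ for all $u$, or certify that no clustering has $d(u)\le B_u$ for all $u$.*

*(ii) Let $f$ be a monotone norm on $\mathbb R^V$, not necessarily symmetric. Rounding a feasible $x$ that minimizes $f\big((lp(u))_u\big)$ gives a $13/4$-approximation for minimizing $f\big((d(u))_u\big)$.*

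*Proof.* Every clustering gives a feasible $x$ with $lp(u)=d(u)$. For (i), add the linear constraints $lp(u)\le B_u$ to (1). If the system is feasible, apply Theorem 3.1(a). For (ii), apply the same theorem and the monotonicity of $f$. ∎

The program in (ii) is convex. For $\ell_p$-norms it can be solved to any accuracy, which gives the ratio $13/4+\varepsilon$ in polynomial time.

For one color, Cao et al. [3, Lemma 3.1] construct a single feasible solution that is within 12.66 of optimal for every top-$k$ norm. They round it by [10] to approximate all monotone symmetric norms at once within 63.3. Rounding it by LP-Vote instead gives 41.15.

Finally, neither the constraints (1) nor LP-Vote refer to $\phi$. The output for a given $x$ therefore satisfies Theorem 3.1 for all colorings $\phi$ simultaneously. Several datasets in [13] have pairs with more than one plausible color, of which one is chosen arbitrarily. Our bound holds for every such choice, and hence for any weighted average of the choices.

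## 7 Conclusion

Letting the members of a cluster vote with their LP distances turns the scheme behind GreedyVote into a rounding algorithm that protects every vertex, for any number of colors. When a larger constant is allowed on the other edges, the best factor on own-color edges is exactly 3. The best uniform factor lies between 3 and $13/4$, and we have not determined it.
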